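\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\K{\mathbf{K}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\A{\mathscr{A}}
\def\B{\mathscr{B}}
\def\C{\mathscr{C}}
\def\bC{\bar{\mathscr{C}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Sharp convergence bounds for CS-TSSOS]{CS-TSSOS: The sharp rate in the sparse order and the exact cost of arbitrary chordal extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Magron, Lasserre and Mai proved that the CS-TSSOS hierarchy with maximal chordal extensions reaches the correlatively sparse bound $\rho_d$ after finitely many steps. We strengthen this theorem in two ways, for problems with a ball constraint on each variable clique. (i) If the feasible set contains a cube, or if the constraints are even, the error at sparse order $k$ is at most $C\|f\|/k$, where $\|f\|$ is the $\ell_1$ norm of the objective and $C$ is independent of the numbers of variables, constraints and cliques. The rate $1/k$ is optimal for every $d\ge2$. (ii) If the cliques have size at most $\omega$, every choice of chordal extensions reaches $\rho_d$ at relaxation order $\max\{d,\min\{\lceil 3d/2\rceil,\lfloor\omega/2\rfloor+1\}\}$, and inherits the rate in (i). This order is optimal for all $d\ge1$ and $\omega\ge3$. We also prove global convergence for arbitrary chordal extensions without ball constraints, under a rank condition that cannot be omitted.
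\end{abstract}

\maketitle

\section{Introduction}
We study the accuracy of sparse semidefinite programming (SDP) relaxations of the polynomial optimization problem (POP)
\begin{equation}\label{pop}
(\mathrm{Q}):\quad\rho^*=\inf\{f(\x):\x\in\K\},\qquad \K=\{\x\in\R^n: g_j(\x)\ge0,\ j=1,\dots,m\},
\end{equation}
when $n$ and $m$ are large. The CS-TSSOS hierarchy of Wang, Magron, Lasserre and Mai \cite{WMLM} reduces the moment-SOS hierarchy \cite{Las01} in two stages. The variables are first grouped into cliques, which gives a lower bound $\rho_d$ at relaxation order $d$. Each monomial basis is then split into blocks by an iteration that alternates support extension and chordal extension. Stopping after $k$ steps gives a cheaper bound $\rho_d^{(k)}\le\rho_d$, and $k$ is called the \emph{sparse order}.

The main theorem of \cite{WMLM}, Theorem 4.1 there, states that $\rho_d^{(k)}=\rho_d$ for large $k$ if all chordal extensions are \emph{maximal}. Convergence to $\rho^*$ follows once a ball constraint is added on each clique. The theorem gives no information before the iteration stabilizes, which can take a number of steps proportional to $n$. Nor does it cover the small chordal extensions used in many of the experiments of \cite{WMLM}. We address both points.

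\medskip
\paragraph{\textbf{Related work on correlative sparsity}}
The bounds $\rho_d$ are due to Waki et al.\ \cite{WKKM}. Their convergence was proved by Lasserre \cite{Las06}; see also \cite{GNS}. Rates in $d$ were obtained by Korda, Magron and R\'ios-Zertuche \cite{KMR}. Such estimates of $\rho^*-\rho_d$ can be added to our estimates, which concern the further loss caused by term sparsity.

\medskip
\paragraph{\textbf{Related work on term sparsity}}
Finite convergence in $k$ for maximal extensions goes back to \cite{TSSOS} and was extended to symmetry-adapted bases in \cite{KMMW}. Smaller extensions were introduced in \cite{Chordal}, where an unconstrained example shows that they can miss the dense bound. They are still described as lacking convergence guarantees in the recent work \cite{BS}. We know of no earlier rate of convergence in $k$.

Several known ideas enter our proofs. Truncating a Gram matrix to its diagonal blocks and extending a moment vector by zero come from \cite{TSSOS,WMLM}, where they are applied after stabilization. We apply them at every step and charge the errors to disjoint sets of exponents, an averaging that recalls Baker's layering method \cite{Baker}. Section~\ref{sec:any} rests on a degree-truncated form of the fact that a connected vertex-transitive chordal graph is complete; see \cite[Corollary 2.2]{BS}. Chordal Cayley graphs also appear in the extension theory of positive definite functions \cite{BT}.

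\medskip
\paragraph{\textbf{Contribution}}
Let the variable cliques have size at most $\omega$, and let $\|f\|$ be the $\ell_1$ norm of the coefficients of $f$. The first two results assume the ball constraints used for global convergence in \cite{WMLM}.

$\bullet$ For maximal extensions we prove
\[
\sum_{k\ge1}\bigl(\rho_d-\rho_d^{(k)}\bigr)\le C\|f\|,\qquad\text{hence}\qquad\rho_d-\rho_d^{(k)}\le \frac{C\|f\|}{k},
\]
whenever $\K$ contains a cube or the constraints are even (Theorem~\ref{thm:rate}). The constant is explicit and does not depend on $n$, $m$ or the number of cliques. For even constraints it does not depend on $d$ either. The rate $1/k$ is optimal (Proposition~\ref{prop:chain}).

$\bullet$ We determine the exact cost, in relaxation order, of dropping maximality. Put
\begin{equation}\label{dstar}
d^*:=\max\bigl\{d,\ \min\{\lceil 3d/2\rceil,\ \lfloor\omega/2\rfloor+1\}\bigr\}.
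\end{equation}
At order $d^*$, every choice of chordal extensions reaches $\rho_d$ in finitely many steps and inherits the rate $O(1/k)$ (Theorem~\ref{thm:any}). In particular, if $2d>\omega$, the theorem of \cite{WMLM} holds with no hypothesis on the extensions. For all $d\ge1$ and $\omega\ge3$, no order $D$ with $d\le D<d^*$ has this property (Proposition~\ref{prop:square}).

$\bullet$ For global convergence with arbitrary extensions, ball constraints are not needed: it suffices to add a rank condition to the usual Archimedean hypothesis (Theorem~\ref{thm:noball}). The Archimedean hypothesis alone is not enough (Example~\ref{ex:arch}).

\medskip
Section~\ref{sec:prelim} recalls the hierarchy. Section~\ref{sec:rate} proves the rate and Section~\ref{sec:any} treats arbitrary extensions. Section~\ref{sec:ex} contains the worst-case instances, and Section~\ref{sec:conc} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
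\subsection{Notation and chordal graphs}
For $\alpha\in\N^n$, let $|\alpha|=\sum_i\alpha_i$ and let $(\alpha)_2\in\{0,1\}^n$ be its reduction modulo $2$, called its \emph{parity}. We write $\alpha\equiv\beta$ if $(\alpha)_2=(\beta)_2$, and call $\alpha$ \emph{even} if $\alpha\equiv0$. Addition modulo $2$ is denoted by $\oplus$, and the unit vectors by $e_i$. For $I\subseteq\{1,\dots,n\}$, let $\N^I_d$ be the set of $\alpha\in\N^n$ supported in $I$ with $|\alpha|\le d$. Note that $\N^I_{2d}=\N^I_d+\N^I_d$. For $h=\sum_\alpha h_\alpha\x^\alpha$, put $\supp(h)=\{\alpha:h_\alpha\neq0\}$ and $\|h\|=\sum_\alpha|h_\alpha|$. This norm is submultiplicative.

A graph is \emph{chordal} if it has no induced cycle of length at least four. Equivalently, it has a \emph{perfect elimination ordering}, in which the later neighbours of each node form a clique \cite{FG}. A \emph{chordal extension} of a graph is a chordal supergraph on the same nodes. The \emph{maximal} one completes each connected component, and these components are then called \emph{blocks}.

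\subsection{Correlative sparsity}
We assume that $\K\neq\emptyset$ and that no $g_j$ is the zero polynomial. Join two variables if they occur in a common term of $f$ or in a common $g_j$. Let $I_1,\dots,I_p$ be the maximal cliques of a chordal extension of this graph, and let $\omega$ be an integer with $|I_l|\le\omega$ for all $l$. Partition $\{1,\dots,m\}$ into $J_1,\dots,J_p$ so that $g_j\in\R[\x(I_l)]$ for $j\in J_l$, where $\x(I_l)=(x_i)_{i\in I_l}$. Put $g_0=1$, $d_j=\lceil\deg(g_j)/2\rceil$ and $d_{\min}=\max\{1,\lceil\deg(f)/2\rceil,d_1,\dots,d_m\}$. A pair $(l,j)$ always satisfies $j\in\{0\}\cup J_l$.

For $d\ge d_{\min}$, set
\[
\A=\supp(f)\cup\bigcup_{j=1}^m\supp(g_j),\qquad\B_d=\bigcup_{l=1}^p\N^{I_l}_{2d}\supseteq\A,\qquad V_{d,l,j}=\N^{I_l}_{d-d_j}.
\]
Given $\y=(y_\alpha)$, let $L_\y(h)=\sum_\alpha h_\alpha y_\alpha$, and let $M_{d,l,j}(\y)$ be the matrix with entries $L_\y(g_j\x^{\beta+\gamma})$, $\beta,\gamma\in V_{d,l,j}$. The correlatively sparse bound is
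\begin{equation}\label{cs}
\rho_d=\inf\{L_\y(f):\y\in\R^{\B_d},\ y_0=1,\ M_{d,l,j}(\y)\succeq0\text{ for all }(l,j)\}\le\rho^*.
\end{equation}
We call (Q) \emph{Archimedean} if, for each $l$, some polynomial $N-\sum_{i\in I_l}x_i^2$ equals $\sum_{j\in\{0\}\cup J_l}\sigma_jg_j$ with sums of squares $\sigma_j\in\R[\x(I_l)]$. In that case $\rho_d\to\rho^*$ as $d\to\infty$ \cite{Las06,GNS}. In \cite{WMLM} this is ensured by adding redundant constraints as follows.

\begin{assumption}\label{ball}
There is $R\ge1$ such that, for each $l$, one of the $g_j$ with $j\in J_l$ equals $R_l^2-\sum_{i\in I_l}x_i^2$, where $0<R_l\le R$.
\end{assumption}

\subsection{The CS-TSSOS hierarchy}
For a graph $G$ with nodes in $\N^n$, let $\supp(G)$ be the set of sums $\beta+\gamma$ of equal or adjacent nodes.\footnote{We count the diagonal sums $2\beta$, as in \cite{TSSOS,Chordal,BS}, so that $\C_d^{(k)}$ indexes all moments occurring in the SDP.} Let $\C_d^{(0)}$ consist of $\A$ and the even elements of $\B_d$. Step $k\ge1$ performs two operations for each $(l,j)$.

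1) \textbf{Support extension.} The graph $F^{(k)}_{d,l,j}$ on $V_{d,l,j}$ joins $\beta\ne\gamma$ when $\beta+\gamma+\supp(g_j)$ meets $\C_d^{(k-1)}$.

2) \textbf{Chordal extension.} A chordal extension $G^{(k)}_{d,l,j}$ of $F^{(k)}_{d,l,j}$ is chosen.

\noindent One then sets
\[
\C_d^{(k)}=\bigcup_{(l,j)}\bigl(\supp(g_j)+\supp(G^{(k)}_{d,l,j})\bigr)\subseteq\B_d.
\]
The relaxation $(\mathrm{Q}_{d,k})$ minimizes $L_\y(f)$ over $\y=(y_\alpha)_{\alpha\in\C_d^{(k)}}$ with $y_0=1$. Its constraints are that the principal submatrix of $M_{d,l,j}(\y)$ on each clique of $G^{(k)}_{d,l,j}$ be positive semidefinite. Its value is $\rho_d^{(k)}\le\rho_d$.

A sequence of choices in 2) is called a \emph{run of order $d$}. We impose no consistency between the choices. A bar, as in $\bar F$, $\bar G$, $\bC$ and $\bar\rho$, refers to the run in which all extensions are maximal.

\begin{theorem}[\cite{WMLM}, Theorem 4.1]\label{thm:source}
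For every $d\ge d_{\min}$, one has $\bar\rho_d^{(k)}=\rho_d$ for all large $k$.
\end{theorem}

\begin{lemma}\label{lem:rules}
Every run of order $d$ has the following properties for $k\ge0$.
\begin{enumerate}
\item[(i)] If $\delta\in\N^{I_l}_{2(d-d_j)}$ and $\delta+\supp(g_j)$ meets $\C_d^{(k)}$, then $\delta+\supp(g_j)\subseteq\C_d^{(k+1)}$.
\item[(ii)] The sets $\C_d^{(k)}$, the graphs $G^{(k)}_{d,l,j}$ and the values $\rho_d^{(k)}$ are nondecreasing in $k$.
\item[(iii)] Let $\beta_1,\dots,\beta_4\in\N^{I_l}_d$. If $\beta_1+\beta_2$, $\beta_2+\beta_3$, $\beta_3+\beta_4$ and $\beta_4+\beta_1$ lie in $\C_d^{(k)}$, then $\beta_1+\beta_3$ or $\beta_2+\beta_4$ lies in $\C_d^{(k+1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\delta=\beta+\gamma$ with $\beta,\gamma\in V_{d,l,j}$. These nodes are equal or adjacent in $F^{(k+1)}_{d,l,j}$.

(ii) Apply (i) with $j=0$, and note that $G^{(k)}_{d,l,j}\subseteq F^{(k+1)}_{d,l,j}$ for $k\ge1$.

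(iii) If two opposite nodes coincide, their sum is even. If two consecutive nodes coincide, a diagonal sum equals one of the four given sums. Otherwise the nodes form a four-cycle of $G^{(k+1)}_{d,l,0}$, which has a chord.
\end{proof}

\begin{lemma}\label{lem:bounded}
Under Assumption~\ref{ball}, every feasible $\y$ of $(\mathrm{Q}_{d,k})$ satisfies $|y_\alpha|\le R^{|\alpha|}$ for all $\alpha\in\C_d^{(k-1)}$.
\end{lemma}
\begin{proof}
All diagonal entries are nonnegative. Hence $y_{2\beta}\ge0$ for $\beta\in\N^{I_l}_d$, and $\sum_{i\in I_l}y_{2\beta+2e_i}\le R^2y_{2\beta}$ for $\beta\in\N^{I_l}_{d-1}$. By induction $y_{2\beta}\le R^{2|\beta|}$. Any $\alpha\in\C_d^{(k-1)}$ is a sum $\beta+\gamma$ of equal or adjacent nodes of some $G^{(k)}_{d,l,0}$, so $y_\alpha^2\le y_{2\beta}y_{2\gamma}$.
\end{proof}

\section{Convergence rate in the sparse order}\label{sec:rate}
In this section all chordal extensions are maximal.

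\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ball} hold and let $d\ge d_{\min}$. Then
\begin{equation}\label{rate}
\sum_{k\ge1}\bigl(\rho_d-\bar\rho_d^{(k)}\bigr)\le C\|f\|\qquad\text{and}\qquad0\le\rho_d-\bar\rho_d^{(k)}\le\frac{C\|f\|}{k}\quad(k\ge1)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] $\K$ contains a cube $\mathbf z+[-r,r]^n$ with $r>0$, and $C=(180\,\omega^{3/2}R^3/r)^{2d}$.
\item[(b)] All exponents of all $g_j$ are even, and $C=\theta\deg(f)R^{\deg(f)}$. One can take $\theta=5\cdot2^{\omega-1}$ for every $d$, and $\theta=10\,\omega$ if $d\ge\omega$.
\end{enumerate}
\end{theorem}

The second estimate in \eqref{rate} follows from the first, because the summands are nonnegative and nonincreasing. To prove the first, we use the pairwise disjoint sets
\[
\Delta_k:=\bC_d^{(k)}\setminus\bC_d^{(k-1)},\qquad k\ge1.
\]

\subsection{General constraints}
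We bound the total error by the size of a certificate, and then bound that size.

\begin{proposition}\label{prop:cert}
Let Assumption~\ref{ball} hold. Suppose that
\begin{equation}\label{cert}
f-\lambda=\sum_sg_{j_s}h_s^2,\qquad\supp(h_s)\subseteq V_{d,l_s,j_s},
\end{equation}
where the sum is finite. Then
\[
\sum_{k\ge2}\max\{0,\lambda-\bar\rho_d^{(k)}\}\le R^{2d}\sum_s\|g_{j_s}\|\,\|h_s\|^2.
\]
\end{proposition}
\begin{proof}
Expand \eqref{cert} into the elementary terms $(g_{j_s})_\eta(h_s)_\beta(h_s)_\gamma\,\x^{\eta+\beta+\gamma}$. Let $w_\alpha$ be the sum of the absolute values of the coefficients of the elementary terms with exponent $\alpha$. Then $\sum_\alpha w_\alpha=\sum_s\|g_{j_s}\|\|h_s\|^2$.

Fix $k\ge1$ and keep only the terms in which $\beta$ and $\gamma$ lie in the same block of $\bar G^{(k)}_{d,l_s,j_s}$. Their sum is
\[
q_k=\sum_s\sum_Bg_{j_s}h_{s,B}^2,
\]
where $h_{s,B}$ is the part of $h_s$ supported on the block $B$. Every term kept has its exponent in $\bC_d^{(k)}$. By the definition of support extension, every term with exponent in $\bC_d^{(k-1)}$ is kept. Since $\supp(f-\lambda)\subseteq\bC_d^{(k-1)}$, it follows that
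\[
q_k=f-\lambda+\sum_{\alpha\in\Delta_k}c_\alpha\x^\alpha,\qquad|c_\alpha|\le w_\alpha.
\]
Let $\y$ be feasible at sparse order $k+1$. Its restriction is feasible at sparse order $k$, so $L_\y(q_k)\ge0$. By Lemma~\ref{lem:bounded}, $|y_\alpha|\le R^{2d}$ on $\Delta_k$. Therefore
\[
\lambda-\bar\rho_d^{(k+1)}\le R^{2d}\sum_{\alpha\in\Delta_k}w_\alpha.
\]
The right side is nonnegative. Summing over $k$ gives the claim, as the $\Delta_k$ are disjoint.
\end{proof}

For a form $P$ of degree $a$, the Bombieri norm is defined by $[P]^2=\sum_\alpha\frac{\alpha!}{a!}P_\alpha^2$. Bombieri's inequality \cite{BBEM} states that forms $P,Q$ of degrees $a,b$ satisfy $[P][Q]\le\binom{a+b}{a}^{1/2}[PQ]$.

\begin{lemma}\label{lem:norm}
Let $R\ge1$, and let $\mu$ be the uniform probability measure on a cube $\mathbf z+[-r,r]^n\subseteq[-R,R]^n$. Let $g,h\in\R[\x(I_l)]$, with $g\ge0$ on the cube and $\deg(gh^2)\le2d$. Then
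\[
\|g\|\,\|h\|^2\le\Gamma\int gh^2\,d\mu,\qquad\Gamma:=(90\,\omega^{3/2}R/r)^{2d}.
\]
\end{lemma}
\begin{proof}
We may assume $gh\ne0$. Homogenize $g$ and $h$ with one new variable. By the Cauchy--Schwarz inequality, a form $P$ of degree $a$ in at most $\omega+1$ variables satisfies $[P]\le\|P\|\le(\omega+1)^{a/2}[P]$. A trinomial coefficient of total degree at most $2d$ is at most $3^{2d}$. Two applications of Bombieri's inequality therefore give
\begin{equation}\label{bomb}
\|g\|\|h\|^2\le(\omega+1)^d[g][h]^2\le(\omega+1)^d3^d[gh^2]\le(6\omega)^d\|gh^2\|.
\end{equation}

Let $\ell_a$ be the Legendre polynomials. On $[-1,1]$ one has $|\ell_a|\le1$, and $\ell_a^2$ has mean $1/(2a+1)$. The recurrence $(a+1)\ell_{a+1}=(2a+1)t\ell_a-a\ell_{a-1}$ gives $\|\ell_a\|\le3^a$. Expand
\[
gh^2=\sum_{\alpha\in\N^{I_l}_{2d}}c_\alpha\prod_{i\in I_l}\ell_{\alpha_i}\Bigl(\frac{x_i-z_i}{r}\Bigr).
\]
Since $gh^2\ge0$ on the cube, orthogonality gives
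\[
|c_\alpha|\le\prod_i(2\alpha_i+1)\int gh^2d\mu\le3^{2d}\int gh^2d\mu.
\]
Each product has norm at most $(6R/r)^{2d}$, because $\|(x_i-z_i)/r\|\le2R/r$ and $2R/r\ge1$. There are at most $(2\omega)^{2d}$ products. Thus $\|gh^2\|\le(36\,\omega R/r)^{2d}\int gh^2d\mu$. Combine this with \eqref{bomb} and $36\sqrt6<90$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Let $\mu$ be the uniform probability measure on the cube, which lies in $\K\subseteq[-R,R]^n$. By Lemma~\ref{lem:bounded},
\begin{equation}\label{range}
-R^{2d}\|f\|\le\bar\rho_d^{(1)}\le\rho_d\le\int f\,d\mu\le R^{2d}\|f\|.
\end{equation}
Each $g_j$ is positive $\mu$-almost everywhere, so the moments of $\mu$ are strictly feasible for \eqref{cs}. By SDP duality there is a certificate \eqref{cert} with $\lambda=\rho_d$. Lemma~\ref{lem:norm} and \eqref{range} give
\[
\sum_s\|g_{j_s}\|\|h_s\|^2\le\Gamma\int(f-\rho_d)\,d\mu\le2\Gamma R^{2d}\|f\|.
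\]
Use \eqref{range} for the term $k=1$ of the sum in \eqref{rate}, and Proposition~\ref{prop:cert} for the others. The sum is at most $(2R^{2d}+2\Gamma R^{4d})\|f\|\le4\Gamma R^{4d}\|f\|\le C\|f\|$.
\end{proof}

\subsection{Even constraints}
Here $\K$ may have empty interior, and we work with moments instead of certificates.

\begin{lemma}\label{lem:fill}
Let Assumption~\ref{ball} hold. If $\alpha\in\bC_d^{(t)}$, $\alpha'\in\B_d$ and $\alpha'\equiv\alpha$, then $\alpha'\in\bC_d^{(t+4)}$.
\end{lemma}
\begin{proof}
Call two exponents \emph{linked} if, for every $t$, whenever one lies in $\bC_d^{(t)}$ the other lies in $\bC_d^{(t+1)}$. It suffices to join each $\alpha\in\N^{I_l}_{2d}$ to $(\alpha)_2$ by two links.

List the variables of $\x^\alpha$ in increasing order, with multiplicity, and cut the list in the middle. This gives $\alpha=\beta+\gamma$, where $\beta,\gamma\in\N^{I_l}_d$ share at most one variable. Put $\alpha^\circ=(\beta)_2+(\gamma)_2$. Nodes of equal parity always lie in the same block of $\bar G^{(t+1)}_{d,l,0}$, so $\alpha$ and $\alpha^\circ$ are linked. Moreover, $\alpha^\circ\in\N^{I_l}_{2d}$ equals $(\alpha)_2$ or $(\alpha)_2+2e_i$ for some $i\in I_l$. Lemma~\ref{lem:rules}(i), applied to the ball constraint, links $\alpha^\circ$ to $(\alpha)_2$.
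\end{proof}

Number the variables according to a perfect elimination ordering of the chordal graph with maximal cliques $I_1,\dots,I_p$. Let $W_i$ consist of $i$ and its later neighbours. It is contained in some $I_l$. If $\alpha\in\B_d$ is not even, let $i(\alpha)$ be the first index at which $\alpha$ is odd. Then $(\alpha)_2$ is supported in $W_{i(\alpha)}$. No element of $\Delta_k$ is even, so we may define
\[
U_k:=\{i(\alpha):\alpha\in\Delta_k\}.
\]

\begin{lemma}\label{lem:count}
Under Assumption~\ref{ball}, each index $i$ belongs to at most $\theta$ of the sets $U_k$, with $\theta$ as in Theorem~\ref{thm:rate}(b).
\end{lemma}
\begin{proof}
The exponents $\alpha$ with $i(\alpha)=i$ have at most $2^{\omega-1}$ different parities. By Lemma~\ref{lem:fill}, each parity occurs in at most five of the $\Delta_k$. This gives the first value of $\theta$.

Now let $d\ge\omega$ and $W_i\subseteq I_l$. Let $S_t$ be the span modulo $2$ of those parities of elements of $\bC_d^{(t)}$ that are supported in $W_i$, and let $S_{-1}=\{0\}$. We claim that
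\begin{equation}\label{span}
\alpha\in\B_d,\ (\alpha)_2\in S_t\quad\Longrightarrow\quad\alpha\in\bC_d^{(t+9)}\qquad(t\ge0).
\end{equation}
Write $(\alpha)_2$ as a sum modulo $2$ of generators of $S_t$. The partial sums modulo $2$ lead from $0$ to $(\alpha)_2$, and they lie in $\N^{I_l}_d$ because $d\ge\omega$. By Lemma~\ref{lem:fill}, the ordinary sum of two consecutive ones lies in $\bC_d^{(t+4)}$. So $0$ and $(\alpha)_2$ lie in one block of $\bar G^{(t+5)}_{d,l,0}$, and $(\alpha)_2\in\bC_d^{(t+5)}$. A second use of Lemma~\ref{lem:fill} proves \eqref{span}.

Let $\alpha\in\Delta_k$ with $i(\alpha)=i$, and let $t$ be minimal with $(\alpha)_2\in S_t$. Then $S_t\neq S_{t-1}$, and $t\le k\le t+9$ by \eqref{span}. The space $S_t$ can grow at most $\omega$ times, so there are at most $10\,\omega$ such $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Let $\y$ be feasible at sparse order $k$. Call $\alpha$ \emph{$k$-even} if $\alpha_i$ is even for all $i\in U_k$. No element of $\Delta_k$ is $k$-even. Define $\tilde\y\in\R^{\B_d}$ by $\tilde y_\alpha=y_\alpha$ if $\alpha\in\bC_d^{(k)}$ is $k$-even, and $\tilde y_\alpha=0$ otherwise.

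The $(\beta,\gamma)$ entry of $M_{d,l,j}(\tilde\y)$ involves the exponents in $\beta+\gamma+\supp(g_j)$. All of them have the parity of $\beta+\gamma$. There are three cases.
\begin{itemize}
\item If $\beta+\gamma$ is not $k$-even, the entry is zero.
\item If $\beta+\gamma$ is $k$-even and $\beta,\gamma$ lie in different blocks of $\bar G^{(k)}_{d,l,j}$, these exponents lie neither in $\bC_d^{(k-1)}$ nor in $\Delta_k$. The entry is again zero.
\item Otherwise they all lie in $\bC_d^{(k)}$, and the entry equals that of $M_{d,l,j}(\y)$.
\end{itemize}
Refine the blocks according to the parities of the coordinates in $U_k$. Then $M_{d,l,j}(\tilde\y)$ is block diagonal, and each of its blocks is a principal submatrix of a positive semidefinite block of $M_{d,l,j}(\y)$. So $\tilde\y$ is feasible for \eqref{cs}. Comparing $L_{\tilde\y}(f)$ with $L_\y(f)$ by Lemma~\ref{lem:bounded}, we obtain
\[
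\rho_d-\bar\rho_d^{(k)}\le R^{\deg(f)}\sum_{\alpha\text{ not $k$-even}}|f_\alpha|.
\]
An exponent of $f$ has at most $\deg(f)$ odd coordinates. By Lemma~\ref{lem:count}, it occurs on the right for at most $\theta\deg(f)$ values of $k$. Summing over $k$ completes the proof.
\end{proof}

\begin{remark}
Once the redundant balls are added, case (b) covers the Max-Cut problem, with constraints $\pm(1-x_i^2)\ge0$, and the benchmarks of \cite[Section 5.2]{WMLM}. Letting $d\to\infty$, it bounds the distance to the global optimum at a fixed sparse order:
\[
\limsup_{d\to\infty}\bigl(\rho^*-\bar\rho_d^{(k)}\bigr)\le10\,\omega\deg(f)R^{\deg(f)}\|f\|/k.
\]
\end{remark}

\section{Convergence analysis for arbitrary chordal extensions}\label{sec:any}
\subsection{Comparison with the maximal extension}
Chordality forces new edges only in the presence of cycles. We obtain four-cycles from parallelograms in $\{0,1\}^n$, so we need the least degree at which a given parallelogram fits into the monomial basis. For $a,b\in\{0,1\}^n$, put
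\[
\phi(a,b):=\min_{c\in\{0,1\}^n}\max\{|c|,\ |c\oplus a|,\ |c\oplus a\oplus b|,\ |c\oplus b|\}.
\]

\begin{lemma}\label{lem:par}
Let $a$ and $b$ be the indicator vectors of $X\cup Y$ and $Y\cup Z$, where $X,Y,Z$ are disjoint, and let $s=|X|+|Y|+|Z|$. Then $\phi(a,b)=s/2$ if $|X|,|Y|,|Z|$ are all even, and $\phi(a,b)=\lfloor s/2\rfloor+1$ otherwise. The minimum is attained by some $c$ supported in $X\cup Y\cup Z$.
\end{lemma}
\begin{proof}
Entries of $c$ outside $X\cup Y\cup Z$ increase all four weights, so we set them to zero. Let $c$ have $(|X|+\xi)/2$, $(|Y|+\upsilon)/2$ and $(|Z|+\zeta)/2$ ones in $X$, $Y$ and $Z$. The four weights are
\[
\frac{s+\xi+\upsilon+\zeta}2,\quad\frac{s-\xi-\upsilon+\zeta}2,\quad\frac{s-\xi+\upsilon-\zeta}2,\quad\frac{s+\xi-\upsilon-\zeta}2.
\]
Their mean is $s/2$. They are all equal only if $\xi=\upsilon=\zeta=0$, which requires three even sizes. This gives the lower bound. For the upper bound, take each of $\xi,\upsilon,\zeta$ in $\{0,-1\}$. The largest weight is then $s/2$, $(s+1)/2$, $s/2+1$ or $(s+1)/2$ when the number of odd sizes is $0$, $1$, $2$ or $3$, respectively.
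\end{proof}

Fix $d\ge d_{\min}$, let $d^*$ be as in \eqref{dstar}, and put
\[
\kappa:=2+(2d^*+1)\Bigl\lceil\log_2\binom{\omega+d}{d}\Bigr\rceil.
\]

\begin{proposition}\label{prop:sim}
Consider a run of order $D\ge d^*$ and an integer $t_0\ge0$. Suppose that for all $t\ge t_0$, all $l$ and all $\alpha,\alpha'\in\N^{I_l}_{2d^*}$ with $\alpha\equiv\alpha'$,
\begin{equation}\label{parity}
\alpha\in\C_D^{(t)}\quad\Longrightarrow\quad\alpha'\in\C_D^{(t+d^*)}.
\end{equation}
Then $\rho_D^{(t_0+\kappa k)}\ge\bar\rho_d^{(k)}$ for all $k\ge1$.
\end{proposition}
\begin{proof}
Let $H_l^{(t)}$ be the graph on $\N^{I_l}_d$, with loops, that joins $\beta$ and $\gamma$ when $\beta+\gamma\in\C_D^{(t)}$.

\emph{Step 1: for $t\ge t_0$, the ends of a walk $\beta_1,\beta_2,\beta_3$ in $H_l^{(t)}$ are adjacent in $H_l^{(t+2d^*+1)}$.} Put $a=(\beta_1+\beta_2)_2$ and $b=(\beta_2+\beta_3)_2$. In the notation of Lemma~\ref{lem:par} we have $s\le\min\{\omega,3d\}$, so $\phi(a,b)\le\lfloor\omega/2\rfloor+1$. If $s<3d$, then also $\phi(a,b)\le\lfloor(3d-1)/2\rfloor+1=\lceil3d/2\rceil$. If $s=3d$, the $\beta_i$ are $0/1$ vectors with disjoint supports of size $d$. Then $|X|=|Y|=|Z|=d$ and $\phi(a,b)=\lceil3d/2\rceil$. In all cases $\phi(a,b)\le d^*$.

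Hence there is $c$ such that $c$, $c\oplus a$, $c\oplus a\oplus b$ and $c\oplus b$ lie in $\N^{I_l}_{d^*}$. The ordinary sums of cyclically consecutive ones have parities $a,b,a,b$, so they lie in $\C_D^{(t+d^*)}$ by \eqref{parity}. By Lemma~\ref{lem:rules}(iii), one of the two diagonal sums lies in $\C_D^{(t+d^*+1)}$. Its parity is $a\oplus b=(\beta_1+\beta_3)_2$, and \eqref{parity} gives $\beta_1+\beta_3\in\C_D^{(t+2d^*+1)}$.

Each use of Step 1 halves distances, rounding up, and there are at most $\binom{\omega+d}d$ nodes. So for $t\ge t_0$, every component of $H_l^{(t)}$ is a clique of $H_l^{(t+\kappa-2)}$.

\emph{Step 2: if $t\ge t_0$ and $\bC_d^{(k-1)}\subseteq\C_D^{(t)}$, then $\bC_d^{(k)}\subseteq\C_D^{(t+\kappa-1)}$.} An element of $\bC_d^{(k)}$ has the form $\beta_0+\beta_\nu+\eta$, where $\eta\in\supp(g_j)$ and $\beta_0,\dots,\beta_\nu$ is a path in some $\bar F^{(k)}_{d,l,j}$, possibly with $\nu=0$. By Lemma~\ref{lem:rules}(i), $\beta_{i-1}+\beta_i+\eta\in\C_D^{(t+1)}$. Also $2\beta_i+\eta\in\C_D^{(1)}$. Write $\eta=\eta'+\eta''$ with $\eta',\eta''\in\N^{I_l}_{d_j}$. Then
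\[
\beta_0+\eta',\ \beta_0+\eta'',\ \beta_1+\eta',\ \beta_1+\eta'',\ \dots,\ \beta_\nu+\eta',\ \beta_\nu+\eta''
\]
is a walk in $H_l^{(t+1)}$. Its ends are adjacent in $H_l^{(t+\kappa-1)}$, as required.

Since $\bC_d^{(0)}\subseteq\C_D^{(t_0)}$, induction gives $\bC_d^{(k)}\subseteq\C_D^{(t_0+\kappa k-1)}$ for $k\ge1$. Consequently $\bar G^{(k)}_{d,l,j}\subseteq F^{(t_0+\kappa k)}_{D,l,j}$ for all $(l,j)$. A feasible point of $(\mathrm{Q}_{D,t_0+\kappa k})$ therefore restricts to a feasible point of $(\mathrm{Q}_{d,k})$ for the maximal run, with the same objective value.
\end{proof}

\begin{theorem}\label{thm:any}
Let Assumption~\ref{ball} hold and let $d\ge d_{\min}$. Every run of order $D\ge d^*$ satisfies $\rho_D^{(\kappa k)}\ge\bar\rho_d^{(k)}$ for all $k\ge1$. In particular:
\begin{enumerate}
\item[(i)] $\rho_d\le\rho_D^{(k)}\le\rho_D$ for all large $k$;
\item[(ii)] if $2d>\omega$, every run of order $d$ has $\rho_d^{(k)}=\rho_d$ for all large $k$;
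\item[(iii)] in cases (a) and (b) of Theorem~\ref{thm:rate}, $\rho_d-\rho_D^{(k)}\le2\kappa C\|f\|/k$ for all $k\ge\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
We check \eqref{parity} with $t_0=0$. Write $\alpha=(\alpha)_2+2u$ and $\alpha'=(\alpha)_2+2u'$. One can pass from $u$ to $u'$ in at most $\max\{|u|,|u'|\}\le d^*$ moves, each of which adds, deletes or replaces one unit vector, without exceeding the weight $\max\{|u|,|u'|\}$. Each move changes an exponent $\delta+\eta$ into $\delta+\eta'$, where $\delta\in\N^{I_l}_{2d^*-2}$ and $\eta,\eta'$ lie in the support of the ball constraint of $I_l$. By Lemma~\ref{lem:rules}(i), it costs one step. So Proposition~\ref{prop:sim} applies.

Now (i) follows from Theorem~\ref{thm:source}. If $2d>\omega$ then $d^*=d$, which gives (ii). Finally, (iii) follows from Theorem~\ref{thm:rate} and $\lfloor k/\kappa\rfloor\ge k/(2\kappa)$.
\end{proof}

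\subsection{Global convergence without ball constraints}
The ball constraint served only to prove \eqref{parity}. Under the following weaker condition, chordality itself supplies that property.

\begin{assumption}\label{rank}
For each $l$, the set $\mathscr E_l:=\bigcup\{\supp(g_j):j\in J_l,\ g_j(0)\neq0\}$ spans $\R^{I_l}$.
\end{assumption}

\begin{theorem}\label{thm:noball}
Under Assumption~\ref{rank} there is an integer $c_0$, depending only on the supports of the constraints and their assignment to cliques, with the following property. For every $d\ge d_{\min}$, every run of order $D\ge d^*+c_0$ satisfies $\rho_D^{(k)}\ge\rho_d$ for all large $k$. If moreover $(\mathrm{Q})$ is Archimedean, then for every choice of chordal extensions
\[
\lim_{D\to\infty}\lim_{k\to\infty}\rho_D^{(k)}=\rho^*.
\]
\end{theorem}
\begin{proof}
The lattice generated by $\mathscr E_l$ has full rank. Hence there are integers $q\ge1$ and $\Lambda\ge2q$ such that, for all $l$ and $i\in I_l$,
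\[
2qe_i=\sigma^+-\sigma^-,
\]
where $\sigma^\pm$ are sums of elements of $\mathscr E_l$ and $|\sigma^+|\le\Lambda$. Put $c_0=\Lambda+\max_jd_j$.

The sets $\C_D^{(t)}$ are equal to a fixed set $\C$ for all $t$ beyond some $t_0$. Let $\eta\in\mathscr E_l$ and $\delta\in\N^{I_l}_{2d^*+\Lambda}$. Since $0$ and $\eta$ lie in the support of one constraint, Lemma~\ref{lem:rules}(i) shows that $\delta\in\C$ if and only if $\delta+\eta\in\C$.

Fix $\alpha\in\N^{I_l}_{2d^*}$ and $i\in I_l$. Let $\chi(s)=1$ if $\alpha+2se_i\in\C$, and $\chi(s)=0$ otherwise. We have $\alpha+\sigma^+=(\alpha+2qe_i)+\sigma^-$. Adding the summands of $\sigma^\pm$ one at a time gives $\chi(0)=\chi(q)$.

Suppose that $\chi$ is not constant on $\{0,\dots,q\}$. Then there are $s,s'\in\{0,\dots,q-1\}$ with
\[
\chi(s)=\chi(s'+1)=1,\qquad\chi(s+1)=\chi(s')=0.
\]
Write $\alpha=\beta+\gamma$ with $\beta,\gamma\in\N^{I_l}_{d^*}$, and consider the nodes
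\[
\beta+2se_i,\qquad\gamma,\qquad\gamma+2e_i,\qquad\beta+2s'e_i
\]
of $\N^{I_l}_D$. Their cyclically consecutive sums are $\alpha+2se_i$, $\alpha+2(s'+1)e_i$ and two even vectors, all of which lie in $\C$. The diagonal sums $\alpha+2(s+1)e_i$ and $\alpha+2s'e_i$ do not. This contradicts Lemma~\ref{lem:rules}(iii).

Thus $\chi(0)=\chi(1)$ for all $\alpha$ and $i$. On $\N^{I_l}_{2d^*}$, membership in $\C$ therefore depends only on parity, which gives \eqref{parity}. The first claim follows from Proposition~\ref{prop:sim} and Theorem~\ref{thm:source}. The second follows from $\rho_d\to\rho^*$.
\end{proof}

\begin{remark}
Assumption~\ref{rank} holds if (Q) is Archimedean, $\K$ has nonempty interior and no $g_j$ vanishes at the origin. Otherwise some nonzero $v\in\R^{I_l}$ would be orthogonal to $\mathscr E_l$, and the scalings $x_i\mapsto\tau^{v_i}x_i$, $\tau>0$, would preserve every $g_j$ with $j\in J_l$. Applied to a feasible point with no zero coordinate, they would show that these constraints define an unbounded subset of $\R^{I_l}$. This contradicts the Archimedean property.
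\end{remark}

\section{Worst-case instances}\label{sec:ex}
\subsection{Optimality of the rate}
\begin{proposition}\label{prop:chain}
For every $k\ge1$ there is a POP with $\deg(f)=4$ and $\omega=2$ that satisfies both (a) and (b) of Theorem~\ref{thm:rate}, with $R=\sqrt2$ and $r=1$, and for which
\[
\rho_d-\bar\rho_d^{(k)}\ge\frac{\|f\|}{12(k+1)}\qquad\text{for all }d\ge2.
\]
\end{proposition}
\begin{proof}
Let $n=2k+3$, $I_l=\{l,l+1\}$ and $g_l=2-x_l^2-x_{l+1}^2$ for $1\le l<n$. Put
\[
w_l=1-\tfrac13(x_l^2+x_lx_{l+1}+x_{l+1}^2),\quad b_l=(x_l-x_{l+1})^2+w_l^2,\quad\Phi(t)=t-\tfrac13t^3.
\]
Then $(x_l-x_{l+1})w_l=\Phi(x_l)-\Phi(x_{l+1})$. As in Bogomolny's completion of the square for double-well energies, the cross terms telescope:
\[
f:=\sum_{l=1}^{n-1}(x_l-x_{l+1}+w_l)^2=\sum_{l=1}^{n-1}b_l+2\Phi(x_1)-2\Phi(x_n).
\]
The first expression and $f(1,\dots,1)=0$ give $\rho_d=0$ and $\|f\|\le16(n-1)=32(k+1)$.

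We claim that every $\alpha\in\bC_d^{(t)}$ with $|\alpha|$ odd is supported in $\{1,\dots,t+1\}$ or in $\{n-t,\dots,n\}$, for $0\le t\le k$. This holds for $t=0$, since all terms of $b_l$ and $g_l$ have even degree. Assume it for $t<k$. In a clique disjoint from both sets, the edges at step $t+1$ join only nodes whose degrees have equal parity. Such a clique contributes only exponents of even degree to $\bC_d^{(t+1)}$. Every other clique lies in $\{1,\dots,t+2\}$ or in $\{n-t-1,\dots,n\}$. This proves the claim.

In particular, no odd power of $x_{k+2}$ occurs in $\bC_d^{(k)}$. We may therefore define $\y$ on $\bC_d^{(k)}$ by evaluating monomials at $(-1,-1)$ on the cliques with $l\le k+1$, and at $(1,1)$ on the others. This $\y$ is feasible. As $b_l$ vanishes at both points, $L_\y(f)=2\Phi(-1)-2\Phi(1)=-8/3$. Finally, $8/3\ge\|f\|/(12(k+1))$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} needs some hypothesis beyond Assumption~\ref{ball}. In the example above, add the constraints $-b_l\ge0$ and take the objective $f-\sum_lb_l=2\Phi(x_1)-2\Phi(x_n)$, whose norm is $16/3$. The same proof gives $\rho_d=0$ and $\bar\rho_d^{(k)}\le-8/3$ for $n=2k+3$. So the convergence in $k$ is not uniform in $n$.
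\end{remark}

\subsection{Optimality of the order $d^*$}
\begin{proposition}\label{prop:square}
Let $d\ge1$ and $\omega\ge3$. There is a POP with $\K=[-1,1]^n$, $d_{\min}\le d$ and two cliques of size at most $\omega$ that satisfies Assumption~\ref{ball} and has the following property. For $d\le D<d^*$, there is a run of order $D$ in which chordal extension never adds an edge, and this run satisfies
\[
\rho_D^{(k)}\le-4<-2\sqrt2\le\rho_d\qquad\text{for all }k\ge1.
\]
\end{proposition}

Thus, below order $d^*$, every rule that leaves chordal graphs unchanged fails on this instance.

\begin{proof}
Let $s=\min\{\omega,3d\}$, and choose three integers in $[1,d]$ with sum $s$. If $s<3d$, we may assume that one of them is odd: otherwise increase one that is less than $d$ by one, and decrease another by one. Take disjoint sets $X,Y_1,Y_2,Z$ such that $|X|$, $|Y_1|=|Y_2|$ and $|Z|$ are these three integers. For $l=1,2$, let $I_l=X\cup Y_l\cup Z$, and let $a_l,b_l$ be the indicator vectors of $X\cup Y_l$ and $Y_l\cup Z$. By Lemma~\ref{lem:par}, for $d\le D<d^*$,
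\begin{equation}\label{nofit}
\phi(a_l,b_l)=\min\{\lceil3d/2\rceil,\lfloor\omega/2\rfloor+1\}>D.
\end{equation}

Assign to $I_l$ the constraints $s-\sum_{i\in I_l}x_i^2\ge0$ and $1-x_i^2\ge0$ for $i\in I_l$. The constraint on a shared variable is thus listed twice. Let $u,v_1,v_2,w$ be the products of the variables in $X,Y_1,Y_2,Z$, and put
\[
f=-v_1(u+w)-v_2(u-w).
\]
This is the CHSH expression, and the usual proof of Tsirelson's bound \cite{Ts} applies:
\[
\sqrt2f+u^2+w^2+v_1^2+v_2^2=\Bigl(v_1-\frac{u+w}{\sqrt2}\Bigr)^2+\Bigl(v_2-\frac{u-w}{\sqrt2}\Bigr)^2.
\]
In \eqref{cs}, the constraints $1-x_i^2\ge0$ force $y_{2\beta}\le1$ for $\beta\in\N^{I_l}_d$. Hence $\rho_d\ge-2\sqrt2$.

We show by induction that no edge needs to be added, and that $\C_D^{(k)}$ then consists of the even elements of $\B_D$ and the vectors
\begin{equation}\label{Ck}
c+2\delta\in\N^{I_l}_{2D},\qquad l\in\{1,2\},\quad c\in\{a_l,b_l\},\quad\delta\in\N^{I_l}_k.
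\end{equation}
This description holds for $k=0$. Assume it for $k$. Each $\supp(g_j)$ contains $0$ and consists of even vectors. So $\beta\neq\gamma$ are adjacent in $F^{(k+1)}_{D,l,j}$ exactly when $\beta\equiv\gamma$, or when $\beta+\gamma\equiv c$ and $|\beta|+|\gamma|\le|c|+2k$ for some $c\in\{a_l,b_l\}$.

The parities in a component of this graph lie in one coset of $\{0,a_l,a_l\oplus b_l,b_l\}$. By \eqref{nofit}, at most three of the four occur. The component is thus a union of three cliques $P_1,P_2,P_3$, possibly empty, each of a single parity, with no edge between $P_1$ and $P_3$. Within $P_1$, and within $P_3$, the neighbourhood in $P_2$ of a node $\beta$ depends only on $|\beta|$ and shrinks as $|\beta|$ grows. List $P_1$ by decreasing $|\beta|$, then $P_3$ likewise, then $P_2$. This is a perfect elimination ordering, so the graph is chordal and we leave it unchanged. The constraints have degree two and the ball constraint contains every $x_i^2$, $i\in I_l$. This gives \eqref{Ck} for $k+1$.

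By \eqref{Ck}, every element of $\C_D^{(k)}$ supported in $I_1\cap I_2$ is even. Choose a point of $\{\pm1\}^{I_1}$ with $u=v_1=w=1$, and a point of $\{\pm1\}^{I_2}$ with $u=v_2=1$ and $w=-1$. Evaluation at these points defines a feasible $\y$ on $\C_D^{(k)}$ with $L_\y(f)=-4$.
\end{proof}

\subsection{Failure without the rank condition}
\begin{example}\label{ex:arch}
Let $n=1$, $g_1=x^2-x^4$ and $f=x+x^2+g_1$. Then $\K=[-1,1]$, and the problem is Archimedean because $1-x^2=(1-x^2)^2+g_1$. Since $f+\frac14=(x+\frac12)^2+g_1$ and $g_1(-\frac12)>0$, we have $\rho^*>-\frac14$.

For every $D\ge2$, the only odd element of $\C_D^{(0)}$ is $1$. For $j=0,1$, the graph $F^{(1)}_{D,1,j}$ consists of a clique of even nodes and a clique of odd nodes. The only further edge is $\{0,1\}$, for $j=0$. Both graphs are chordal, and if they are left unchanged the iteration is stationary. Take $y_1=-\frac12$, and take the even moments of the measure with mass $\frac34$ at $0$ and mass $\frac14$ at $1$. This point is feasible because $y_1^2=y_0y_2$. Hence $\rho_D^{(k)}\le-\frac14<\rho^*$ for all $D$ and $k$.
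\end{example}

\section{Discussion and conclusions}\label{sec:conc}
Under the hypotheses of Theorem~\ref{thm:rate}, sparse order $O(1/\varepsilon)$ brings the CS-TSSOS bound within $\varepsilon\|f\|$ of $\rho_d$, regardless of the number of variables. This dependence on $\varepsilon$ cannot be improved. Maximal chordal extensions can be replaced by arbitrary ones if the relaxation order is raised from $d$ to $d^*$, and no smaller increase suffices in general. The latter guarantee concerns accuracy and not cost: its proof shows that small extensions eventually contain the blocks of the maximal run of order $d$.

Three questions remain open.

1) We have not optimized the constants $C$ and $\kappa$. Their true dependence on $\omega$ and $d$ is unknown to us.

2) Theorem~\ref{thm:rate} does not cover equality constraints with non-even exponents, such as those of optimal power flow. Proposition~\ref{prop:cert} still applies, and reduces the question to bounding the size of a certificate.

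3) Assumption~\ref{rank} is a sufficient condition. It would be useful to characterize the constraint systems for which every choice of chordal extensions converges.

\end{document}
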